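# Learning Coalition-Based Interactions from Noisy Trajectories in Polynomial Time

Claude

*Autonomous unpublished manuscript*

## Abstract

In a coalition-based dynamical system, each agent responds to pairwise disjoint groups of its neighbors. Such systems can be learned efficiently by a user who sets the state of every agent, but learning them from passive examples is intractable. We show that a constant amount of noise in the dynamics makes passive learning possible. Our algorithm observes independent trajectories and learns the dynamics in polynomial time. It does not know the network, and it needs no bound on degrees or coalition sizes and no assumption of mixing or generic parameters. It also handles agents that require up to $k$ coalitions to be active. For noise level $\nu$, learning takes polynomial time when $k/\nu$ is bounded, and it is as hard as learning juntas when $k/\nu$ tends to infinity. We also show that isolated configuration–successor pairs require quasi-polynomial statistical query complexity, even with constant noise.

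## 1 Introduction

**Motivation.** Adiga et al. (2020) model group influence by synchronous dynamical systems (SyDSs) with partitioned monotone DNF (PM-DNF) local functions. The inputs of a node are divided into coalitions, and the node takes state 1 when some coalition is unanimous. They give an efficient learner that uses active queries, and they show that efficient proper PAC learning would imply **NP** = **RP**. They leave open the design of scalable algorithms, the case where several coalitions must be unanimous, and representation-independent learning.

An active query sets the state of an entire population, which is rarely possible in a social system. The usual data are records of cascades. We therefore ask whether coalition-based interactions can be learned efficiently by watching the system run. We keep the synchronous model and add one assumption: each agent independently deviates from its rule with a constant probability.

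With this noise, coalitions of more than logarithmic size are rarely unanimous. Enumerating the smaller ones, as Verbeurgt (1990) does for DNF formulas, takes time $n^{O(\log n)}$ on $n$ nodes. To our knowledge, this was the best available bound. Algorithms for product distributions do not apply, since the dynamics can make the states strongly correlated after one step.

**Summary of results.** Let $T$ be the length of a trajectory, $\nu$ the noise level and $k$ the largest number of active coalitions that an agent may require.

1. **Polynomial-time passive learning.** For fixed $\nu$ and $k$, we learn the dynamics to error $\epsilon$ over whole trajectories in time polynomial in $n$, $T$ and $1/\epsilon$ (Theorem 1). The network and the individual noise rates may be unknown (Corollary 1), and coalitions may contain negated inputs. For PM-DNF systems on a known graph, the learner is proper.
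2. **Coalitions of bounded size.** If $k=1$ and coalitions have size at most $r$, the time with known rates is $(nT/\epsilon)^{O(1)}\nu^{-O(r)}$. Enumeration takes time $n^{\Theta(r)}$.
3. **A matching complexity result.** If $k/\nu\to\infty$, a polynomial-time learner with any representation would learn juntas with an unbounded number of relevant variables (Theorem 2).
4. **The need for history.** From noisy configuration–successor pairs alone, the statistical query complexity is $n^{\Omega(\log n)}$ (Theorem 3). Our algorithm uses only statistical queries, so this separation is unconditional.

**Related work.** Learning pairwise influence from cascades is studied in (Netrapalli and Sanghavi 2012; Narasimhan, Parkes, and Singer 2015). For threshold dynamics on an unknown network, Qiu et al. (2024) and Chistikov et al. (2026) give hardness results and algorithms for restricted networks. The survey of Battiston et al. (2025) discusses the difficulty of reconstructing group interactions of high order.

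The closest result in spirit is that of Gaitonde, Moitra, and Mossel (2024). They avoid enumerating high-order interactions of a Markov random field by observing its Glauber dynamics. Their method uses bounded degrees and nearby updates of single sites. In our setting, degrees are unbounded and all states may change at once.

Read-once DNF formulas are efficiently learnable under product distributions (Kearns et al. 1987; Schapire 1994). Under arbitrary distributions, they are as hard as general DNF formulas (Kearns et al. 1987). Theorem 2 uses a noise-tolerant version of that variable-copying reduction.

Our algorithm draws on two earlier ideas. Kalai, Samorodnitsky, and Teng (2009) grow candidate monomials gradually, using a randomly perturbed product distribution to prevent cancellation. Discarding samples that fail concentration tests is the filtering method of robust statistics (Diakonikolas et al. 2016). Here the contamination can be much larger than the signal, so we need a filter that provably cannot cancel the signal. Theorem 3 follows the method of matching moments and then hiding the distribution by a random embedding (Diakonikolas, Kane, and Stewart 2017; Diakonikolas et al. 2023).

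## 2 Definitions and Problem Formulations

**Coalition functions.** The node set is $V=\{1,\dots,n\}$, with $n\ge2$. A **term** is a conjunction of literals on distinct variables, and its size is the number of literals.

**Definition 1.** A **$k$-coalition function** $f$ is given by an integer $\theta\in\{1,\dots,k\}$ and a collection of nonempty terms, called **coalitions**, on pairwise disjoint sets of variables. A coalition is **active** at $x$ if $x$ satisfies it. We have $f(x)=1$ iff at least $\theta$ coalitions are active at $x$.

A PM-DNF function is the case where $\theta=1$, no literal is negated, and the coalitions cover the closed neighborhood of the node.

**Noisy systems.** Let $0<\nu\le1/4$. A **noisy SyDS** has a $k$-coalition function $f_v$ and a noise rate $\nu_v\in[\nu,\frac12-\nu]$ at each node $v$. Write $F=(f_1,\dots,f_n)$. Coalitions of different nodes may overlap arbitrarily. A **run** $(\pi,X^0,\dots,X^T)$ is generated as follows.

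1. A vector $\pi\in[\nu,1-\nu]^n$ of seeding probabilities is drawn from an arbitrary unknown distribution $\mathcal D$.
2. The bits of $X^0$ are drawn independently with means $\pi$.
3. For $0\le t<T$, the configuration $X^{t+1}$ is obtained from $F(X^t)$ by flipping each bit $v$ independently with probability $\nu_v$.

For instance, the start may be uniformly random, or it may be a noisy copy of a recorded seed set drawn from any distribution.

**Trajectory model.** The learner receives independent runs. It knows $k$, $\nu$, parameters $\epsilon,\delta\in(0,1/2)$ and a bound $r$ on coalition sizes, where $r=n$ is allowed. With probability at least $1-\delta$, it must output an efficiently evaluable $H=(h_1,\dots,h_n)$ such that
$$\operatorname{err}(H):=\Pr\big[H(X^t)\ne F(X^t)\text{ for some }0\le t<T\big]\le\epsilon .$$
Driving $F$ and $H$ with the same start and noise shows that their distributions of runs are then within total variation distance $\epsilon$. We count real arithmetic at unit cost.

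**Example 1.** Suppose that $\theta=1$ and that $f_v$ has about $2n/\log_2 n$ monotone coalitions of size $\frac12\log_2 n$. From a uniformly random start, $f_v(X^0)=1$ except with probability $\exp(-\Omega(\sqrt n/\log n))$. The first step thus reveals essentially nothing about these coalitions. They may start to matter later, when activity has fallen and the inputs of $v$ have been correlated by other unknown functions.

## 3 Results Under the Trajectory Model

Given the previous configuration, the current states are independent. A learner that knew their conditional means could detect coalitions from centered moments. These means, however, depend on the unknown functions, and even rare errors in them can outweigh the moment produced by a coalition.

We keep the error at each node one-sided. Errors can then only increase the moments of suitable subsets of a true coalition. They may also create many false candidates, which a filter will remove.

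### 3.1 Two probability bounds

A **sample** is obtained by drawing a run and a uniform $t\in\{0,\dots,T-1\}$. Its **past** is $P=(t,\pi,X^0,\dots,X^{t-1})$, and we write $X=X^t$ and $Y=X^{t+1}$. Given $P$, the bits $X_i$ are independent, with means $p_i\in[\nu,1-\nu]$.

Fix a node $v$ with function $f=f_v$ and threshold $\theta$. For a parameter $\eta\in(0,1/2)$, put
$$K=\min\{r,\lceil\nu^{-1}\ln(n/\eta)\rceil\}.$$
A coalition is **small** if its size is at most $K$, and **large** otherwise. Either there is no large coalition or $n(1-\nu)^K\le\eta$. Hence
$$\Pr[\text{some large coalition of }f\text{ is active at }X]\le\eta. \tag{1}$$

**Lemma 1.**

*(a) Suppose that $f$ has at least $\theta$ small coalitions, and let $B$ be one of them. For every past $P$,*
$$\Pr[B\text{ and exactly }\theta-1\text{ other coalitions are active}\mid P]\ge\nu^{kK}\Pr[f(X)=0\mid P].$$

*(b) If a term $A$ of size at most $kK$ does not imply $f$, then*
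$$\Pr[A(X)=1,\ f(X)=0]\ge\nu^{2kK}(\nu/n)^k\Pr[f(X)=0].$$

**Proof.** Condition on $P$. The coalitions are active independently. Each is inactive with probability at least $\nu$, and each small one is active with probability at least $\nu^K$.

(a) Choose $\theta$ small coalitions, including $B$. With probability at least $\Pr[f(X)=0\mid P]$, the number $j$ of active unchosen coalitions is less than $\theta$. Given such a $j$, prescribe that $B$ and $\theta-1-j$ further chosen coalitions are active and that the other chosen ones are inactive. This has probability at least $\nu^{\theta K}$.

(b) Let $a$ be the probability that no coalition is active. The probability that a given set of $j$ coalitions is exactly the active set is at most $a\nu^{-j}$. So
$$\Pr[f(X)=0\mid P]\le a\sum_{j<k}(n/\nu)^j\le a(n/\nu)^k.$$
The term $A$ holds with probability at least $\nu^{kK}$, and it implies at most $\theta-1$ coalitions. Given $A(X)=1$, the coalitions remain independent. At most $kK$ of them share a variable with $A$ without being implied by it, and each of these is inactive with probability at least $\nu$. Those disjoint from $A$ are all inactive with probability at least $a$. Multiply these bounds and average over $P$. ■

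### 3.2 A procedure for listing candidate coalitions

**Definition 2.** A **one-sided forecast** consists of a known function $q=q(P)\in[\nu,1-\nu]^n$ and known signs $s_1,\dots,s_n\in\{-1,1\}$ such that
$$\mu_i:=s_i(p_i-q_i)/2\ge0$$
for every node $i$ and every past. The signs do not depend on the past. A past is **clean** if $q=p$, and $C$ denotes this event.

Fix a one-sided forecast. For each sample, the learner draws independent fair bits $\xi_1,\dots,\xi_n\in\{0,1\}$ and forms
$$z_i=s_i\xi_i(X_i-q_i),\qquad z'_i=s_i(1-\xi_i)(X_i-q_i).$$
Given $P$, both variables have mean $\mu_i$ and lie in an interval of length 1 containing 0. Moments will be computed from $z$, and the filter from $z'$. Write $z_S=\prod_{i\in S}z_i$, and define $\mu_S$ likewise.

**The filter.** Let $\mathcal L$ be a list of $N\ge2$ distinct subsets of $V$, all of the same size $d$, where $1\le d\le K$. Let $N(R)$ be the number of members containing a set $R$. For each $R$ with $|R|<d$ and $N(R)>0$, define a vector $w^R$ by
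$$w^R_i=\sqrt{\frac{N(R\cup\{i\})}{(d-|R|)\,N(R)}}\quad(i\notin R),\qquad w^R_i=0\quad(i\in R).$$
These are unit vectors, and there are at most $2^dN$ of them. Put $\lambda=\sqrt{\ln N}$. Let $W=1$ if $\langle w^R,z'\rangle\le\lambda$ for all these $R$, and let $W=0$ otherwise. For $S\in\mathcal L$, define
$$\operatorname{score}(S)=\mathbb E[\,Y_v\,W z_S\,].$$
By Hoeffding's inequality, for any fixed vector $w$ of norm at most 1,
$$\Pr[\langle w,z'-\mu\rangle\ge\lambda\mid P]\le e^{-2\lambda^2}=N^{-2}. \tag{2}$$

We first show that a long list has a low average score, however inaccurate the forecast is.

**Lemma 2.** *The average score of the members of $\mathcal L$ is at most $4^KN^{-1/4}$.*

**Proof.** Let $Q=\sum_{S\in\mathcal L}z_S$. It suffices to show that $\mathbb E[W|Q|\mid P]\le4^dN^{3/4}$ for every $P$.

If $\langle w^R,\mu\rangle>2\lambda$ for some $R$, then (2), applied to $-w^R$, gives $\Pr[W=1\mid P]\le N^{-2}$. The bound follows since $|Q|\le N$.

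Now suppose that $\langle w^R,\mu\rangle\le2\lambda$ for all $R$. For $|R|\le d$, define
$$M(R)=\sum_{S\in\mathcal L,\ S\supseteq R}\mu_{S\setminus R}\ \ge0 .$$
We claim that, with $j=d-|R|$,
$$M(R)\le(2\lambda)^j\sqrt{N(R)/j!}. \tag{3}$$
This is immediate if $j=0$ or $N(R)=0$. Otherwise, induction on $j$ and the inequalities $\mu_i\ge0$ give
$$jM(R)=\sum_{i\notin R}\mu_iM(R\cup\{i\})\le\frac{(2\lambda)^{j-1}}{\sqrt{(j-1)!}}\sqrt{jN(R)}\,\langle w^R,\mu\rangle,$$
which proves (3).

Expanding each $z_i$ around its mean gives $Q=\sum_RM(R)\prod_{i\in R}(z_i-\mu_i)$. Given $P$, these products are orthogonal and have second moments at most 1. Also, $\sum_RN(R)=2^dN$. Therefore
$$\mathbb E[Q^2\mid P]\le\sum_RM(R)^2\le2^dN\max_{j\le d}\frac{(4\ln N)^j}{j!}\le16^dN^{3/2},$$
where the last step uses $(\frac12\ln N)^j/j!\le\sqrt N$. The Cauchy–Schwarz inequality completes the proof. ■

Next, we show that suitable subsets of true coalitions have high scores in every long list. Set
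$$\sigma=\nu^{kK+1}(\nu^2/2)^K\eta,\qquad N_0=(4^{K+1}/\sigma)^4 .$$
For a variable $i$ of a coalition $B$, let $e_i=-1$ if it is negated in $B$, and let $e_i=1$ otherwise. A set $S$ of variables of $B$ is **even** if $\prod_{i\in S}s_ie_i=1$.

**Lemma 3.** *Suppose that $\Pr[C,\ f(X)=0]\ge\eta$ and that $f$ has at least $\theta$ small coalitions. If $N\ge N_0$ and $S\in\mathcal L$ is an even subset of a small coalition $B$, then $\operatorname{score}(S)\ge\sigma$.*

**Proof.** Let $g_1(X)$ indicate that exactly $\theta-1$ coalitions other than $B$ are active. Then
$$\mathbb E[Y_v\mid P,X,\xi]=g_0(X)+(1-2\nu_v)\,g_1(X)B(X),$$
where $g_0\ge0$ and neither $g_0$ nor $g_1$ depends on the variables of $B$. Write $B=B'\prod_{i\in S}\ell_i$, where $\ell_i$ is the literal on variable $i$ and $B'$ is the product of the remaining literals.

Define $W^S$ in the same way as $W$, but with $z'_i$ replaced by 0 for $i\in S$. If $z_S\neq0$, then $\xi_i=1$, and hence $z'_i=0$, for all $i\in S$. Thus $Wz_S=W^Sz_S$. Given $P$, the variables $g_0$, $g_1$, $B'$ and $W^S$ are jointly independent of $(X_i,\xi_i)_{i\in S}$.

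The expectation $\mathbb E[\ell_iz_i\mid P]$ is $s_ip_i(1-q_i)/2$ if $e_i=1$, and $-s_i(1-p_i)q_i/2$ if $e_i=-1$. So it equals $s_ie_ic_i$ for some $c_i\ge\nu^2/2$. Since $S$ is even,
$$\mathbb E[Y_vWz_S\mid P]=\mathbb E[g_0W^S\mid P]\,\mu_S+(1-2\nu_v)\,\mathbb E[g_1B'W^S\mid P]\prod_{i\in S}c_i .$$
Both summands are nonnegative for every past. We may therefore keep only the second summand, and only the clean pasts.

On a clean past, $\mu=0$. By (2) and a union bound, $\Pr[W^S=0\mid P]\le2^K/N$. Since $B'\ge B$, Lemma 1(a) gives
$$\mathbb E[g_1B'W^S\mid P]\ge\nu^{kK}\Pr[f(X)=0\mid P]-2^K/N.$$
Finally, $1-2\nu_v\ge2\nu$ and $2^K/N\le\sigma\le\nu^{kK}\eta/2$. Hence
$$\operatorname{score}(S)\ge2\nu(\nu^2/2)^K\big(\nu^{kK}\eta-2^K/N\big)\ge\sigma.\qquad ■$$

**The listing procedure.** Start with $\mathcal L_0=\{\emptyset\}$. For each even $d$ with $2\le d\le K$, in increasing order, perform two substeps.

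**Substep 1: Extending the list.** Let $\mathcal L$ consist of all sets obtained by adding two new nodes to a member of $\mathcal L_{d-2}$.

**Substep 2: Pruning the list.** While $|\mathcal L|\ge N_0$, build the filter for the current list, estimate all scores to within $\sigma/4$, and delete every set whose estimate is at most $\sigma/2$. Call the final list $\mathcal L_d$.

The procedure outputs as **candidates** all terms of size at most $K$ whose variables lie in $S\cup\{i,j\}$ for some $S\in\bigcup_d\mathcal L_d$ and some $i,j\in V$. The candidates include the empty term and are closed under taking subterms.

Every estimate, here and below, uses fresh samples. We analyze the algorithm assuming that all estimates have the stated accuracy, and account for failures at the end.

**Lemma 4.** *The procedure makes $(n/\eta)^{O(1)}\nu^{-O(kK)}$ estimates, and the number of candidates obeys a bound of the same form. If $\Pr[C,\ f(X)=0]\ge\eta$ and $f$ has at least $\theta$ small coalitions, then every small coalition is a candidate.*

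**Proof.** By Lemma 2, a list of length at least $N_0$ has a member of score at most $\sigma/4$. So each pruning iteration deletes a set. Each level starts with at most $n^2N_0$ sets, and there are at most $(K+1)n^2N_03^{K+2}$ candidates. As $N_0=\eta^{-4}\nu^{-O(kK)}$, the bounds follow.

Let $B$ be a small coalition. Pair up its variables so that the two in each pair have the same value of $s_ie_i$, leaving at most two unpaired. The union of the first $j$ pairs is even. By Lemma 3, it is never deleted, so by induction it belongs to $\mathcal L_{2j}$. The output step supplies the unpaired variables and the negations. ■

### 3.3 Inferring all local functions

Assume for now that the noise rates are known. Since
$$\mathbb E[Y_v\mid P,X]=\nu_v+(1-2\nu_v)f_v(X),$$
we can estimate $\mathbb E[f_v(X)\phi(X)]$ for any known $\phi$ with values in $[0,1]$. Accuracy $\tau$ with failure probability $\delta'$ takes $O((\nu\tau)^{-2}\log(1/\delta'))$ samples. Set
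$$\eta=\frac{\epsilon}{3nT},\qquad\gamma=\tfrac12\,\nu^{2kK}(\nu/n)^k\eta .$$

The algorithm maintains a hypothesis $H$ and two kinds of nodes.

- An **unresolved** node has $h_v\equiv1$ and $s_v=-1$.
- A **resolved** node has $h_v\le f_v$ pointwise, $\Pr[h_v(X)\ne f_v(X)]\le3\eta$, and $s_v=1$.

Initially, every node is unresolved. The forecast is $q=\pi$ when $t=0$, and
$$q_i=\nu_i+(1-2\nu_i)h_i(X^{t-1})$$
when $t\ge1$. In the latter case, $p_i-q_i=(1-2\nu_i)(f_i-h_i)(X^{t-1})$. So the forecast is always one-sided.

An **attempt** at an unresolved node $v$, with $f=f_v$, has four steps.

1. Estimate $\Pr[f(X)=0]$ to within $\eta/4$. Abandon the attempt if the estimate is below $3\eta/4$.
2. Run the listing procedure with the current forecast.
3. For each satisfiable conjunction $A$ of at most $k$ candidates, estimate $\Pr[A(X)=1,\ f(X)=0]$ to within $\gamma/3$. Keep $A$ if the estimate is below $\gamma/2$. Let $h$ be the disjunction of the kept terms.
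4. Estimate $\mathbb E[f(X)-h(X)]$ to within $\eta$. If the estimate is at most $2\eta$, set $h_v=h$ and declare $v$ resolved.

The algorithm makes passes over the unresolved nodes, with one attempt at each. It outputs $H$ after a pass in which no node is resolved.

**Lemma 5.** *A node resolved in Step 4 has the properties required of resolved nodes. If $\Pr[C,\ f(X)=0]\ge\eta$, the attempt resolves $v$.*

**Proof.** If the attempt passes Step 1, then $\Pr[f(X)=0]\ge\eta/2$. The probability estimated in Step 3 is 0 if $A$ implies $f$, and it is at least $\gamma$ otherwise, by Lemma 1(b). So a tested term is kept iff it implies $f$. Thus $h\le f$, and Step 4 accepts only if $\Pr[h(X)\ne f(X)]\le3\eta$.

Now suppose that $\Pr[C,\ f(X)=0]\ge\eta$. The attempt passes Step 1. Consider any $x$ at which $f(x)=1$ and no large coalition is active. Then $\theta$ small coalitions are active at $x$. By Lemma 4 they are candidates, so their conjunction is kept and $h(x)=1$. By (1), $\mathbb E[f(X)-h(X)]\le\eta$, and Step 4 accepts. ■

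The hypothesis does not change during the last pass. By Lemma 5, every node that remains unresolved has $\Pr[C,\ f_v(X)=0]<\eta$. So the final hypothesis satisfies
$$\Pr[C,\ h_v(X)\ne f_v(X)]\le3\eta\qquad\text{for every }v .$$
At the first time $t$ in a run at which $H(X^t)\neq F(X^t)$, the past is clean. Summing over $t$ and $v$ gives
$$\operatorname{err}(H)\le T\sum_v\Pr[C,\ h_v(X)\ne f_v(X)]\le3nT\eta=\epsilon .$$

There are at most $n+1$ passes. The number of estimates, their inverse accuracies and the cost of processing one sample are all at most $(nT/\epsilon)^{O(k)}\nu^{-O(k^2K)}$. By Hoeffding's inequality and a union bound, all estimates can be made accurate with probability $1-\delta$ within the time stated below.

Finally, suppose that the target is a PM-DNF system on a known graph, so that $k=1$. A term implies $f_v$ iff it contains a coalition. As the candidates are closed under subterms, the minimal kept terms are true coalitions. At a resolved node, output these coalitions together with one block containing all remaining inputs, if there are any. At an unresolved node, output the OR of its inputs. Each new function is a PM-DNF function lying pointwise between $h_v$ and $f_v$, so the error does not increase. We have proved the following.

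**Theorem 1.** *Let $K=\min\{r,\lceil\nu^{-1}\ln(3n^2T/\epsilon)\rceil\}$. Given the noise rates, every noisy SyDS with $k$-coalition functions can be learned in the trajectory model, for every $\mathcal D$, with time and number of runs*
$$(nT/\epsilon)^{O(k)}\,\nu^{-O(k^2K)}\log(1/\delta).$$
*For fixed $k$ and $\nu$, this is polynomial in $n$, $T$ and $1/\epsilon$, even when $r=n$. For a PM-DNF system on a known graph, the hypothesis can be taken to be a PM-DNF system on that graph.* ■

### 3.4 Unknown noise rates

**Corollary 1.** *For fixed $k$ and $\nu$, the same guarantees can be achieved in time polynomial in $n$, $T$, $1/\epsilon$ and $1/\delta$ without knowing the rates $\nu_v$.*

**Proof.** We first estimate each $\nu_v$ to within $2\tau$. Truncate the runs to one step, so that the forecast $q=\pi$, with all signs 1, makes every past clean. Run the listing procedure with $\eta=\tau$; it does not use the rates. For every satisfiable conjunction $A$ of at most $k$ candidates, estimate
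$$m(A)=\mathbb E[Y_v\mid A(X)=1]$$
to within $\tau$. This takes time polynomial in $n$ and $1/\tau$, since $\Pr[A(X)=1]\ge\nu^{kK}$.

Every $m(A)$ lies in $[\nu_v,1-\nu_v]$, and we claim that some $m(A)$ is within $\tau$ of an endpoint. If either value of $f_v(X)$ has probability at most $\tau$, take the empty term. Otherwise, (1) shows that $f_v$ has at least $\theta$ small coalitions. They are candidates by Lemma 4, and a conjunction of $\theta$ of them has $m(A)=1-\nu_v$. So the estimated value of $\min_A\min\{m(A),1-m(A)\}$, clipped to $[\nu,\frac12-\nu]$, is within $2\tau$ of $\nu_v$. We make this hold for all $v$ with probability at least $1-\delta/3$.

Replacing the true rates by these estimates changes the distribution of a run by at most $2\tau nT$ in total variation. Let $J$ bound the number of runs used in Theorem 1 with parameters $\epsilon/2$ and $\delta/3$. Take $\tau=\epsilon\delta/(6nTJ)$, and run that algorithm on fresh runs with the estimated rates. The replacement adds at most $\delta/3$ to its failure probability and at most $\epsilon/2$ to its error. ■

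## 4 Complexity Results

### 4.1 Vanishing noise and growing thresholds

We now let $k$ and $\nu$ be efficiently computable functions of $n$.

**Theorem 2.** *Let $w=w(m)\le(\ln m)^{1/3}$ be an efficiently computable integer function tending to infinity, and suppose that $k/\nu\ge w^4$ at $n=m^4$. Suppose that noisy systems with these parameters can be learned in time polynomial in $n$ for $T=1$ and $\epsilon=\delta=1/100$. Then DNF formulas on $m$ variables with at most $2^w$ terms, each of size at most $w$, are PAC learnable in polynomial time. This holds even if the learner works only for monotone functions on a known star with known rates.*

**Proof.** If $1/\nu\ge w^2$, set $\theta=1$ and $L=\lceil w\ln m\rceil$. Otherwise $k\ge w^2$, and we set $\theta=w^2$ and $L=\lceil(\ln m)/w\rceil$. In both cases, for large $m$,
$$\nu wL\le\ln m+1,\qquad\theta L\ge w\ln m,\qquad L\ge(\ln m)^{2/3}.$$
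Put $J=\lceil(1-\nu)^{-wL}\ln^2m\rceil$. The first inequality gives $J=O(m^2\ln^2m)$.

Let $g$ be the unknown formula, which we may assume is nonconstant. Repeat literals so that each term has exactly $w$ positions. Create $L$ leaves for every combination of a term index in $[2^w]$, a repetition index in $[J]$, a position in $[w]$ and one of the $2m$ literals. This gives at most $m^{3+o(1)}$ leaves. Add dummy leaves and a center $v$ to obtain a star on $n=m^4$ nodes. All rates equal $\nu$, and each leaf computes the AND of its two inputs.

The center has threshold $\theta$. For each term of $g$ and each repetition index, it has a coalition consisting of the $wL$ leaves that represent the literals of that term in their positions. All remaining nodes form one last coalition.

Given an example $y$, set $\pi_i=1-\nu$ if leaf $i$ represents a literal that is true at $y$, and set $\pi_i=\nu$ at every other node. The last coalition is active with exponentially small probability, so we disregard it.

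If $g(y)=1$, the expected number of active coalitions is at least $\ln^2m\ge2\theta$. By the Chernoff bound, $f_v(X^0)=0$ with probability at most $\exp(-\frac18\ln^2m)$.

If $g(y)=0$, each coalition represents a term with a false literal. It is therefore active with probability at most $(1-\nu)^{wL}3^{-L}$. For large $m$, the expected number of active coalitions is at most $2^w(\ln^2m+1)3^{-L}\le e^{-L}$. By independence and a union bound over sets of $\theta$ coalitions, $f_v(X^0)=1$ with probability at most $e^{-\theta L}\le m^{-w}$.

Thus $f_v(X^0)=g(y)$ except with probability $m^{-\omega(1)}$. We can therefore simulate polynomially many runs from labeled examples, using the label in place of $f_v(X^0)$. The output $h_v$ gives a randomized predictor for $g$ with error at most $1/100+o(1)$. Fix its random bits at random. By Markov's inequality, with overall probability at least $3/4$ we obtain a predictor with error at most $1/10$. This works for every distribution of $y$, so boosting (Schapire 1990) completes the proof. ■

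Every function of $w$ out of $m$ variables (a **$w$-junta**) has a formula of this kind. Suppose, as is commonly conjectured, that $w$-juntas are not PAC learnable in polynomial time for any efficiently computable $w\to\infty$. Theorems 1 and 2 then give a dichotomy: polynomial-time learning is possible when $k/\nu$ is bounded and impossible when $k/\nu\to\infty$.

Vardi (2026, Corollary 3.3) shows, under a subexponential hardness assumption for Learning with Errors, that the formulas in Theorem 2 are not PAC learnable in polynomial time when $w=\omega(\log\log m\cdot\log\log\log m)$ is efficiently computable. Taking $w=\lfloor(\ln\ln m)^2\rfloor$, we obtain hardness under that assumption whenever $k/\nu\ge(\ln\ln n)^8$.

### 4.2 Learning from configuration–successor pairs

A **statistical query** of tolerance $\tau$ returns the expectation of a chosen $[-1,1]$-valued function of the data to within $\tau$ (Kearns 1998). The algorithm of Section 3 uses only such queries. We show that it could not dispense with the past.

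**Theorem 3.** *There is a constant $c>0$ such that the following holds for infinitely many $n$. Let $k=T=1$ and $\nu=1/4$, and suppose that the learner has statistical query access to $(X^0,X^1)$ but not to $\pi$. With tolerance at least $n^{-c\log n}$, it needs at least $n^{c\log n}$ queries to achieve error $1/3$ with probability $1/2$. This holds even for monotone functions.*

**Proof.** Let $a$ be a large integer. Divide $m=ab$ variables into $b=\lceil1.5^a\rceil$ blocks of size $a$, and let $g$ indicate that no block is all ones. The target is $f=1-g$.

Let $d=\lfloor c_0a\rfloor$, and call a set **short** if its size is between 1 and $d$. Let $M$ be the number of short subsets of one block. Choose the constant $c_0>0$ so small that $2^d(M+1)\le1.01^a$ for large $a$.

Write $\chi_S(x)=\prod_{i\in S}(2x_i-1)$; densities are taken with respect to the uniform distribution. To **smooth** a random string is to flip its bits independently with probability $1/4$. This multiplies $\mathbb E\chi_S$ by $2^{-|S|}$, and the result is a legitimate distribution of $X^0$.

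*Two distributions on a block.* Put $\beta=1/(2^a-M)$. Let $D_0$ be obtained by smoothing the density $1+\beta\sum_{S\text{ short}}2^{|S|}\chi_S$, which is nonnegative for large $a$. Under $D_0$, every short $S$ has $\mathbb E\chi_S=\beta$, and the all-ones string has probability $2^{-a}(1+\beta M)=\beta$. Hence
$$\mathbb E_{D_0}\big[\chi_S\cdot\mathbf 1(\text{the block is not all ones})\big]=0\qquad\text{for short }S. \tag{4}$$

Next, choose a binary matrix with $\lceil\log_2(M+1)\rceil$ rows and $a$ columns in which no short set of columns sums to zero modulo 2. A random matrix has this property with positive probability. Let $D_1$ be obtained by smoothing the complement of a uniform vector of its row space. Under $D_1$, every short $S$ has $\mathbb E\chi_S=0$, and the all-ones string has probability at least $(3/4)^a/(2M+2)$. So if at least $b-d$ blocks are drawn independently from $D_1$, then $g=1$ with probability at most $\zeta=\exp(-1.1^a)$.

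*A mixture on all blocks.* For short $S\subseteq[m]$, let $\beta_S=\beta^j$, where $j$ is the number of blocks meeting $S$. This is the mean of $\chi_S$ under $D_0^{\otimes b}$. We have
$$\sum_{S\text{ short}}2^{|S|}\beta_S\le(1+\beta M2^d)^b-1=o(1).$$
Define a mixture $U$ of smoothed distributions as follows.

- With probability $1/2$, use $D_0^{\otimes b}$.
- For each short $S$, with probability $2^{|S|-1}\beta_S$, draw the blocks meeting $S$ jointly by smoothing the density $1-\chi_S$. Draw the other blocks independently from $D_1$.
- With the remaining probability, use $D_1^{\otimes b}$.

The only nonzero short moment of the component indexed by $S$ is $\mathbb E\chi_S=-2^{-|S|}$. So $\mathbb E_U\chi_S=0$ for every short $S$. By (4), also $|\mathbb E_U[g\chi_S]|\le\zeta$. Finally, $\rho:=\mathbb E_Ug=\frac12(1-\beta)^b+O(\zeta)=\frac12-o(1)$.

*Hiding the blocks.* Place the $m$ variables among $n'=m^4$ nodes by a uniformly random injection $\varphi$. They start with distribution $U$, and all other nodes start independently and uniformly. Each of these $n'$ nodes copies its own state. One extra node computes $f$, so that $n=n'+1$.

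After averaging over the noise and the initial state of the extra node, a query has the form $\psi_0(x)+g\,\psi_1(x)$, where $x\in\{0,1\}^{n'}$, $|\psi_0|\le1$ and $|\psi_1|\le2$. In terms of Fourier coefficients, define its **reference value** to be $\widehat\psi_0(\emptyset)+\rho\,\widehat\psi_1(\emptyset)$. This does not depend on $\varphi$. The true expectation differs from it by
$$\sum_{\emptyset\ne S\subseteq[m]}\Big(\widehat\psi_0(\varphi(S))\,\mathbb E_U\chi_S+\widehat\psi_1(\varphi(S))\,\mathbb E_U[g\chi_S]\Big).$$
The set $\varphi(S)$ is uniform among the sets of its size. By Parseval's identity, the expected absolute value of this difference is at most
$$2m^d\zeta+3\sum_{j=d+1}^{m}\binom mj\binom{n'}j^{-1/2}\le2m^d\zeta+3\sum_{j>d}(\sqrt2/m)^j\le m^{-d/2}.$$
So the difference exceeds $m^{-d/4}$ with probability at most $m^{-d/4}$.

Fix the learner's random bits and answer each query by its reference value. The queries and the output are then independent of $\varphi$. If there are at most $m^{d/8}$ queries, all answers are valid to tolerance $m^{-d/4}$ with probability $1-o(1)$. The error of the hypothesis at the extra node is the expectation of one more query, whose reference value is at least $\min\{\rho,1-\rho\}$. So the error is at least $\frac12-o(1)$ with probability $1-o(1)$. Since $m^{d/8}=n^{\Omega(\log n)}$, the theorem follows. ■

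## 5 Future Work

Our algorithm uses many independent runs, because the start of a run supplies the first clean pasts. We do not know whether one long trajectory suffices for polynomial-time learning. For unrestricted coalition sizes, the exponent in Theorem 1 is $O(k^2\nu^{-1}\log(1/\nu))$, and the algorithm is not practical as stated. Theorem 2 indicates that this exponent must grow with $k/\nu$, but the correct rate is open. Other directions are to allow limited overlap among the coalitions of one node, and to give each coalition its own unknown transmission probability.
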